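# A Short Proof of the Regret and Fit Bounds for Continuous-Time Distributed Equilibrium Seeking in Online Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Qian, Dang and Qin gave a continuous-time distributed algorithm for online games with time-varying coupling constraints. Their main theorem states that its regret is $\mathcal O(1)$ and its fit is $\mathcal O(\sqrt T)$. This paper gives a short, self-contained proof of that theorem, with the same bounds and under weaker conditions on the game and the gains. The costs are expanded at the equilibrium, and the fit is read off from the sum of the multipliers, so that one integration yields both bounds. The argument also covers the event-triggered algorithm. Finally, an exactly solvable game shows that the factor $2$ in the new condition on the game cannot be increased.

**Index Terms:** Online games; variational generalized Nash equilibrium; projected dynamics; regret; fit.

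## I. Introduction

Noncooperative games with shared constraints model selfish users of a common resource. A standard solution concept for them is the Variational Generalized Nash Equilibrium (VGNE). When costs and constraints change with time, an algorithm is judged by its *regret*, the accumulated excess cost relative to the offline VGNE, and by its *fit*, the accumulated constraint violation.

Discrete-time algorithms for such games were analyzed in [2], [3]. In continuous time, Paternain and Ribeiro [4] obtained constant regret and sublinear fit for a single decision maker. Yu et al. [5] extended these bounds to distributed optimization, using the nonsmooth multiplier penalty of [6]. Chen et al. [1, Theorem 3.1] then treated games in which each player has to estimate the actions of the others.

The proof in [1] is the only one we know of for that theorem. It splits the gradient term into three parts, adapts a restricted monotonicity estimate from [8, Lemma 4] (see also [7]), and tests a $2\times2$ matrix for positive definiteness. It refers to [5, Appendix B] for the multipliers, and repeats the Lyapunov argument with a second comparison multiplier to obtain the fit.

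This paper makes three contributions (see Table I).

1. The main theorem of [1] is proved in full from elementary facts. The key change is to bound the costs by smoothness *at the equilibrium* and to apply monotonicity *at the actual action profile*. The players' estimates then enter through a single triangle inequality.
2. The multipliers are treated as virtual queues, an idea borrowed from discrete-time online optimization [9]. As in the regret decomposition of [10], regret and fit then follow from one inequality.
3. The condition on the game is relaxed to $l<2m$, where $l$ and $m$ are the Lipschitz and strong monotonicity constants of the pseudo-gradient. The factor $2$ is shown to be optimal.

**Table I. Comparison of the two proofs.**

| Part | Chen et al. [1] | This paper |
|---|---|---|
| Costs | Three-term splitting and strong convexity | Descent inequality |
| Estimates | Restricted monotonicity and a matrix test | Triangle inequality and a scalar square |
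| Multipliers | Referred to [5] | One displayed line |
| Fit | Second Lyapunov argument | Sum of the multiplier equations |
| Condition on the game | $l<m+m_0/2$, where $m_0\le l$ | $l<2m$ |

Section II sets up the problem, Section III contains the proofs, Section IV gives the example, and Section V concludes. Throughout, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_1$ is the $1$-norm. Vector inequalities, $\operatorname{sgn}$ and the positive part $[\cdot]_+$ are understood componentwise.

## II. Preliminaries and Problem Formulation

### A. Graph Theory

The $N\ge2$ players are the nodes of a connected undirected graph with edge set $\mathcal E$, neighbor sets $\mathcal N_i$ and degrees $d_i$. Edges have unit weight, as in the algorithm of [1], and $\sum_{\mathcal E}$ counts each edge $\{i,j\}$ once.

Let $\lambda_2$ be the smallest positive eigenvalue of the Laplacian. By its Rayleigh characterization, vectors $y^1,\dots,y^N$ with mean $\bar y$ satisfy
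$$
\lambda_2\sum_i\|y^i-\bar y\|^2\le\sum_{\mathcal E}\|y^i-y^j\|^2. \tag{1}
$$
If $w_{ij}=-w_{ji}$, then pairing the two ends of each edge gives
$$
\sum_i\sum_{j\in\mathcal N_i}\langle y^i,w_{ij}\rangle=\sum_{\mathcal E}\langle y^i-y^j,w_{ij}\rangle. \tag{2}
$$

### B. Operator Theory

For a closed convex set $S$ and $y\in S$, let $\Pi_S[y,v]$ be the projection of $v$ onto the tangent cone of $S$ at $y$. Then
$$
\langle y-z,\Pi_S[y,v]\rangle\le\langle y-z,v\rangle\quad(z\in S),\qquad \Pi_{\mathbb R^q_{\ge0}}[y,v]\ge v. \tag{3}
$$
The first inequality holds because $z-y$ lies in the tangent cone and $v-\Pi_S[y,v]$ lies in its polar. The second holds because, for the orthant, the projection only replaces some negative entries of $v$ by zero.

If $f$ has an $l$-Lipschitz gradient, integration along a segment gives the standard descent inequality
$$
f(y)-f(z)\le\langle\nabla f(z),y-z\rangle+\tfrac l2\|y-z\|^2. \tag{4}
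$$

### C. Online Noncooperative Game

Player $i$ chooses $x_i$ in a closed convex set $\Omega_i\subseteq\mathbb R^{p_i}$ and incurs the cost $J_i(t,x_i,x_{-i})$ at time $t\in[0,T]$. The profile $x$ lies in $\Omega=\prod_i\Omega_i\subseteq\mathbb R^p$. The players share the constraint $\sum_i g_i(t,x_i)\le0$, where $g_i$ takes values in $\mathbb R^q$. The pseudo-gradient is $F(t,x)=\operatorname{col}_i(\partial_{x_i}J_i(t,x))$. We use the following parts of the hypotheses of [1, Section II-C].

**Assumption 2.1.** The functions $J_i$ and $g_i$ are integrable in $t$, and are convex and differentiable in $x_i$. On $[0,T]\times\Omega$ they satisfy $|J_i|\le K_f$ and $\|g_i\|\le K_g$. The map $F(t,\cdot)$ is $l$-Lipschitz and $m$-strongly monotone on $\mathbb R^p$. The latter means that $\langle y-z,F(t,y)-F(t,z)\rangle\ge m\|y-z\|^2$ for all $y,z$.

**Assumption 2.2.** The set $\Omega^\flat=\{x\in\Omega:\sum_i g_i(t,x_i)\le0\text{ for all }t\in[0,T]\}$ is nonempty.

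The VGNE is the point $x^*\in\Omega^\flat$ such that $\langle\int_0^T F(t,x^*)\,dt,\,x-x^*\rangle\ge0$ for all $x\in\Omega^\flat$. Section III uses only that $x^*\in\Omega^\flat$.

### D. Performance Metrics

Along a trajectory $x(t)$, put
$$
\rho(t)=\sum_i\big(J_i(t,x_i(t),x^*_{-i})-J_i(t,x_i^*,x_{-i}^*)\big).
$$
The regret and the fit are
$$
\mathcal R_T=\int_0^T\rho(t)\,dt,\qquad 
\mathcal F_T=\Big\|\Big[\int_0^T\sum_i g_i(t,x_i(t))\,dt\Big]_+\Big\|.
$$

## III. Main Results

Subsection A proves the main theorem of [1]. Subsection B applies the same estimates to event-triggered communication. The argument $t$ is usually omitted.

### A. Continuous-Time VGNE Seeking Algorithm

Player $i$ keeps a multiplier $\mu_i\in\mathbb R^q_{\ge0}$ and an estimate $\Upsilon^i\in\mathbb R^p$ of the whole profile, whose $i$th block is $\Upsilon^i_i=x_i$. Write
$$
\Upsilon=\operatorname{col}_i(\Upsilon^i),\quad \mu=\operatorname{col}_i(\mu_i),\quad \Upsilon^*=\mathbf 1_N\otimes x^*,\quad \mathbf F(\Upsilon)=\operatorname{col}_i\big(\partial_{x_i}J_i(\Upsilon^i)\big).
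$$
Let $l_0$ be a Lipschitz constant of $\mathbf F$. One can always take $l_0=l$, since the $i$th block of $\mathbf F$ is an $l$-Lipschitz function of $\Upsilon^i$ alone.

The algorithm of [1] is
$$
\begin{aligned}
\dot x_i&=\Pi_{\Omega_i}\Big[x_i,\,-\partial_{x_i}J_i(\Upsilon^i)-\partial g_i(x_i)^\top\mu_i-k\sum_{j\in\mathcal N_i}(\Upsilon^i-\Upsilon^j)_i\Big],\\
\dot\Upsilon^i_{-i}&=-k\sum_{j\in\mathcal N_i}(\Upsilon^i-\Upsilon^j)_{-i},\\
\dot\mu_i&=\Pi_{\mathbb R^q_{\ge0}}\Big[\mu_i,\,g_i(x_i)-K_\mu\sum_{j\in\mathcal N_i}\operatorname{sgn}(\mu_i-\mu_j)\Big],
\end{aligned}\tag{5}
$$
where $\partial g_i$ is the Jacobian in $x_i$. A solution is an absolutely continuous trajectory with $x\in\Omega$ and $\mu\ge0$ that satisfies (5) almost everywhere. To include sliding motions, $\operatorname{sgn}(0)$ may take any value in $[-1,1]$, with opposite values at the two ends of an edge.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let*
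$$
l<2m,\qquad k\ge k_0:=\frac{(l+l_0)^2}{(4m-2l)\lambda_2},\qquad K_\mu\ge(N-1)K_g. \tag{6}
$$
*Then every solution of (5) on $[0,T]$ with $\mu(0)=0$ satisfies*
$$
\mathcal R_T+\frac{\mathcal F_T^2}{2N}\le\frac12\|\Upsilon(0)-\Upsilon^*\|^2. \tag{7}
$$

*Proof.* Put $u=x-x^*$ and
$$
V=\tfrac12\|\Upsilon-\Upsilon^*\|^2+\tfrac12\|\mu\|^2,\qquad 
Q=\sum_{\mathcal E}\|\Upsilon^i-\Upsilon^j\|^2,\qquad 
H=\sum_{\mathcal E}\|\mu_i-\mu_j\|_1.
$$
Differentiate $V$ along (5), remove the projections by (3), and sum over edges by (2). Almost everywhere,
$$
\dot V\le-\langle u,\mathbf F(\Upsilon)\rangle-kQ+\sum_i\big\langle\mu_i,\,g_i(x_i)-\partial g_i(x_i)u_i\big\rangle-K_\mu H. \tag{8}
$$

**Step 1: Constraints.** By convexity and $\mu_i\ge0$, the sum in (8) is at most
$$
\sum_i\langle\mu_i,g_i(x_i^*)\rangle\le\sum_i\langle\mu_i-\mu_1,g_i(x_i^*)\rangle\le(N-1)K_gH. \tag{9}
$$
The first inequality uses $\sum_i g_i(x_i^*)\le0$. The second uses $\|\mu_i-\mu_1\|\le H$, which is the triangle inequality along a path from $1$ to $i$.

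**Step 2: Costs.** Let $\bar\Upsilon=\frac1N\sum_i\Upsilon^i$ and $r=\|\Upsilon-\mathbf 1_N\otimes\bar\Upsilon\|$. Since $x_i-\bar\Upsilon_i$ is a block of $\Upsilon^i-\bar\Upsilon$, we have $\|x-\bar\Upsilon\|\le r$. The triangle inequality through $F(\bar\Upsilon)=\mathbf F(\mathbf 1_N\otimes\bar\Upsilon)$ therefore gives $\|F(x)-\mathbf F(\Upsilon)\|\le(l+l_0)r$.

Apply (4) to each $J_i(\cdot,x^*_{-i})$ with $z=x_i^*$, and then use strong monotonicity:
$$
\begin{aligned}
\rho&\le\langle u,F(x^*)\rangle+\tfrac l2\|u\|^2\\
&\le\langle u,F(x)\rangle-(m-\tfrac l2)\|u\|^2\\
&\le\langle u,\mathbf F(\Upsilon)\rangle+(l+l_0)r\|u\|-(m-\tfrac l2)\|u\|^2\\
&\le\langle u,\mathbf F(\Upsilon)\rangle+k_0Q.
\end{aligned}\tag{10}
$$
For the last line, the quadratic in $\|u\|$ has maximum $k_0\lambda_2r^2$, and $\lambda_2r^2\le Q$ by (1).

**Step 3: Integration.** By (6) and (8)–(10), $\rho+\dot V\le0$. Hence
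$$
\mathcal R_T+\tfrac12\|\mu(T)\|^2\le V(0)=\tfrac12\|\Upsilon(0)-\Upsilon^*\|^2.
$$
Now add the multiplier equations in (5). By (3) the projections can only increase the right-hand sides, and the sign terms cancel in pairs. Thus $\sum_i g_i(x_i)\le\sum_i\dot\mu_i$, and integrating from $\mu(0)=0$ gives
$$
\mathcal F_T\le\Big\|\sum_i\mu_i(T)\Big\|\le\sqrt N\,\|\mu(T)\|. \tag{11}
$$
The last two displays prove (7). ∎

The theorem of [1] is a special case. In its statement, $m_0$ is the smallest of the strong convexity constants of the functions $J_i(t,\cdot,x_{-i})$.

**Corollary 3.1** ([1, Theorem 3.1]). *Let Assumptions 2.1 and 2.2 hold, let $x(0)\in\Omega$ and $\mu(0)=0$, and let*
$$
m+\frac{m_0}2>l,\qquad k>\frac{(l-l_0)^2+(4m+2m_0)l_0}{(4m+2m_0-4l)\lambda_2},\qquad K_\mu\ge NK_g. \tag{12}
$$
*Then, for every $T\ge0$, algorithm (5) satisfies*
$$
\mathcal R_T\le\tfrac12\|\Upsilon(0)-\Upsilon^*\|^2,\qquad 
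\mathcal F_T\le2N\sqrt{K_fT}+\sqrt N\,\|\Upsilon(0)-\Upsilon^*\|.
$$

*Proof.* A strong convexity constant cannot exceed a Lipschitz constant of the gradient, so $m_0\le l$. Hence $4m-2l\ge4m+2m_0-4l>0$. The numerator of the bound on $k$ in (12) is at least $(l-l_0)^2+4ll_0=(l+l_0)^2$. Thus (12) implies (6).

The regret bound is immediate from (7). Since $\mathcal R_T\ge-2NK_fT$, (7) also gives $\mathcal F_T^2\le4N^2K_fT+N\|\Upsilon(0)-\Upsilon^*\|^2$, and the fit bound follows. ∎

**Remark 3.1.** The function $V$ is the energy used in [1], [4], with the comparison multiplier fixed at zero. Step 1 is a short form of the exact penalty argument of [5], [6]. Comparing the estimates with their mean is standard [7], [8], and (11) is a network version of the virtual queue bound in [9]. The main saving comes from the order of the inequalities in (10).

**Remark 3.2.** That order also avoids a step which is not justified in [1]. The estimates there leave the positive term $(l-m_0/2)\|x-x^*\|^2$, which is entered in the $2\times2$ matrix as $(l-m_0/2)\|\bar\Upsilon-x^*\|^2$. Away from consensus, the second quantity can vanish while the first does not. In (10), the positive term and the gain from monotonicity are both multiples of $\|x-x^*\|^2$, so no conversion is needed.

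### B. Event-Triggered VGNE Seeking Algorithm

Let $\hat\Upsilon^i$ and $\hat\mu_i$ be the values last broadcast by player $i$, and put $e^i_\Upsilon=\hat\Upsilon^i-\Upsilon^i$ and $e^i_\mu=\hat\mu_i-\mu_i$. The event-triggered algorithm of [1] is (5) with $\Upsilon^i-\Upsilon^j$ replaced by $\hat\Upsilon^i-\hat\Upsilon^j$, and $\operatorname{sgn}(\mu_i-\mu_j)$ replaced by $2\operatorname{sgn}(\hat\mu_i-\hat\mu_j)$. Define
$$
A_i=4d_i\|e^i_\Upsilon\|^2-\sum_{j\in\mathcal N_i}\|\hat\Upsilon^i-\hat\Upsilon^j\|^2,\qquad 
B_i=6\sqrt q\,N\|e^i_\mu\|-\sum_{j\in\mathcal N_i}\|\hat\mu_i-\hat\mu_j\|_1.
$$
Player $i$ broadcasts as soon as $A_i>\beta_i$ or $B_i>\gamma_i$, where
$$
\dot\beta_i=-\eta(\beta_i+A_i),\qquad\dot\gamma_i=-\eta(\gamma_i+B_i),\qquad \eta,\ \beta_i(0),\ \gamma_i(0)>0.
$$

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 and condition (6) hold, with $k\ge2k_0$. Put $W=\frac{k}{8\eta}\sum_i\beta_i+\frac{K_\mu}{4\eta}\sum_i\gamma_i$. Then every solution of the event-triggered algorithm on $[0,T]$ with $\mu(0)=0$ satisfies*
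$$
\mathcal R_T+\frac{\mathcal F_T^2}{2N}\le\frac12\|\Upsilon(0)-\Upsilon^*\|^2+W(0).
$$

*Proof.* On an edge $\{i,j\}$, write $a=\Upsilon^i-\Upsilon^j$ and $b=\mu_i-\mu_j$, and define $\hat a,\hat b$ likewise. Estimates (9) and (10) do not involve the dynamics. Differentiating $V$ as in (8) therefore gives
$$
\rho+\dot V\le k\sum_{\mathcal E}\big(\tfrac12\|a\|^2-\langle a,\hat a\rangle\big)+K_\mu\sum_{\mathcal E}\big(\|b\|_1-2\langle b,\operatorname{sgn}\hat b\rangle\big).
$$
The summands satisfy
$$
\begin{aligned}
\tfrac12\|a\|^2-\langle a,\hat a\rangle&=\tfrac12\|\hat a-a\|^2-\tfrac12\|\hat a\|^2\le\|e^i_\Upsilon\|^2+\|e^j_\Upsilon\|^2-\tfrac12\|\hat a\|^2,\\
\|b\|_1-2\langle b,\operatorname{sgn}\hat b\rangle&\le3\|\hat b-b\|_1-\|\hat b\|_1\le3\sqrt q\,\big(\|e^i_\mu\|+\|e^j_\mu\|\big)-\|\hat b\|_1.
\end{aligned}
$$
Summing over edges and using $d_i\le N$, we obtain
$$
\rho+\dot V\le\frac k4\sum_iA_i+\frac{K_\mu}2\sum_iB_i.
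$$
Between broadcasts $A_i\le\beta_i$, so $-2\eta\beta_i\le\dot\beta_i\le-2\eta A_i$. The same holds for $\gamma_i$ and $B_i$. The lower bounds give $W\ge0$, and the upper bounds give $\rho+\dot V+\dot W\le0$. Integrate and apply (11), which remains valid because the sign terms still cancel. ∎

Arguing as in Corollary 3.1 recovers the bounds of [1, Theorem 3.2], whose threshold for $k$ is twice that in (12). The regret bound increases by $W(0)$ and the fit bound by $\sqrt{2NW(0)}$.

## IV. An Exactly Solvable Example

This section shows that the factor $2$ in (6) cannot be increased. Take the complete graph, $\Omega_i=[-2,2]$, $g_i\equiv0$, $k\ge1$ and $\theta\in(\frac12,1)$. Define
$$
\xi(t)=\sin t+\frac{\cos t}{k},\qquad c(t)=\dot\xi+\xi-\theta\sin t+(N-1)\cos t,
$$
$$
J_i(t,x)=\tfrac12x_i^2-\frac{\theta}{N-1}\,x_i\sum_{j\ne i}x_j-c(t)x_i.
$$
The Jacobian of $F$ is symmetric, with eigenvalues $m=1-\theta$ and $l=1+\theta/(N-1)$. Since $c$ is bounded uniformly in $k\ge1$, all constants in Assumption 2.1, as well as $l_0$, can be chosen independently of $k$.

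The trajectory $x_i=\xi$, $\Upsilon^i_j=\sin t$ for $j\ne i$, and $\mu=0$ solves (5). Indeed, $|\xi|<2$, so the projection is inactive, and the first two equations reduce to the identities
$$
\dot\xi=-\xi+\theta\sin t+c-k(N-1)(\xi-\sin t),\qquad \cos t=-k(\sin t-\xi).
$$
When $T$ is a positive multiple of $2\pi$, we have $\int_0^Tc\,dt=0$, so the VGNE is $x^*=0$. Then
$$
\mathcal R_T=N\int_0^T\big(\tfrac12\xi^2-c\,\xi\big)\,dt
=NT\Big(\frac{2\theta-1}{4}-\frac{N-1}{2k}-\frac1{4k^2}\Big).
$$
For every sufficiently large $k$, the regret thus grows linearly in $T$. On the other hand, $l/m\to2$ as $\theta\downarrow\frac12$ and $N\to\infty$. Hence, for any $\varepsilon>0$, Theorem 3.1 fails under the condition $l<(2+\varepsilon)m$, whatever threshold for $k$ is prescribed in terms of the problem constants and the graph.

## V. Conclusion

The main theorem of [1] follows from the descent inequality at the equilibrium, a path estimate for the multipliers, and the sum of the multiplier equations. The proof needs only $l<2m$, where the factor $2$ is optimal, and it carries over to event-triggered communication. The auxiliary results of [1] on aggregative games, measurement noise and the exclusion of Zeno behavior are not reproved here.
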